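\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{Learning Optimal Augmented Bayes Networks Beyond Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Augmented Bayes Network is a naive Bayes classifier with a forest of additional arcs among its $n$ attributes. Hamine and Helman showed that such a network of minimum MDL score can be learned in polynomial time. Gaspers, Koivisto, Liedloff, Ordyniak and Szeider later allowed a constant number $k$ of arcs beyond one parent per attribute, provided that no undirected cycle arises, and asked whether this proviso can be dropped. We show that it can. For every fixed $k\ge1$, we learn an optimal network whose augmenting arcs form a directed forest plus any $k$ further arcs, with respect to MDL or any other decomposable score. Given the local scores, the running time is $O(n^{\lceil 3k/2\rceil+2})$, and for large $k$ the exponent is at most $(4/3+o(1))k$. A second polynomial time algorithm also enforces bounds on the number of independent cycles in the skeleton and in the moral graph. This settles a case left open by Gr\"uttemeier and Komusiewicz.
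\end{abstract}

\section{Introduction}
A classifier predicts the \emph{class} of an example from the values of its \emph{attributes}. A Bayesian network classifier does so through a model of the joint distribution of class and attributes, fitted to labeled examples. The simplest model is naive Bayes, in which the class is the only parent of each attribute. Dependencies that the class does not explain can be represented by \emph{augmenting arcs} between attributes. Choosing the best unrestricted set of arcs is NP-hard \cite{chickering}. How much freedom can the arcs be given if an exact optimum is to be found in polynomial time?

Friedman, Geiger and Goldszmidt \cite{friedman} solve the problem when the augmenting arcs form a spanning tree (TAN). Hamine and Helman \cite{hamine} minimize the MDL score over Augmented Bayes Networks (ABNs), in which each attribute has at most one attribute parent. For an arbitrary decomposable score this is the optimum branching problem of Edmonds \cite{edmonds}, and de Campos, Cuccu, Corani and Zaffalon \cite{decampos} use his algorithm to make the arcs from the class optional as well. For general scores the next natural classes are already NP-hard. Dasgupta \cite{dasgupta} shows this for polytrees, and Korhonen and Parviainen \cite{korhonen} for treewidth two.

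The closest earlier work is that of Gaspers, Koivisto, Liedloff, Ordyniak and Szeider \cite{gaspers}. In time $O(n^{3k+4})$ they find an optimal \emph{polytree} among those that become a branching when $k$ arcs are deleted. A polytree has no undirected cycle, so their class does not contain a spanning tree with even one arc added. They close by asking about general acyclic graphs that are $k$ arcs away from a branching. Gr\"uttemeier and Komusiewicz \cite{gruttemeier} give polynomial time algorithms for several other sparse classes, but these classes do not contain all trees. For networks whose moral graph becomes a forest when $q$ edges are deleted, they prove W[1]-hardness and leave open whether each fixed $q$ admits a polynomial time algorithm. Other recent exact algorithms restrict the graph of candidate arcs or the form of the score \cite{ganian}, or take exponential time \cite{harviainen}. We know of no earlier answer to either question.

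In this paper we answer both questions affirmatively. The first answer (Theorem~\ref{thm:one}) extends the theorem of Hamine and Helman, which is the case $k=0$, to every fixed $k$. It searches a larger class than the algorithm of Gaspers et al., and does so with a smaller exponent: for $k=1$ the bounds are $O(n^4)$ and $O(n^7)$. The second answer is Theorem~\ref{thm:two} and its corollary. Section 2 defines the structures, and Section 3 reviews the score and the published results that we use. Section 4 relates the learning problem to shortest paths. Section 5 presents the algorithms, and Section 6 proves them optimal.

\section{$k$-Augmented Bayes Networks}
Let $V$ index the $n$ attributes $X_v$, and let $C$ be the class. The class has no parents and is a parent of every attribute. A structure is therefore described by the directed acyclic graph (DAG) $G$ on $V$ formed by its augmenting arcs. Let $\Pi_v$ be the set of parents of $v$ in $G$. The \emph{excess} of $G$ is
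\[
\ex(G)=\sum_{v}\max(|\Pi_v|-1,\,0).
\]
It is the least number of arcs whose deletion leaves each vertex with at most one parent. A \emph{$k$-Augmented Bayes Network} ($k$-ABN) is a structure with $\ex(G)\le k$. Thus the $0$-ABNs are the ABNs.

The \emph{skeleton} of $G$ is its underlying undirected graph. The \emph{moral graph} $M(G)$ is the skeleton with an edge added between every two nonadjacent vertices that have a common child. The \emph{cycle number} of an undirected graph is
\[
\mu=\#\text{edges}-\#\text{vertices}+\#\text{components}.
\]
It is the least number of edges whose deletion leaves a forest, and it cannot increase on passing to a subgraph. We write $\mu(G)$ for the cycle number of the skeleton. The class of \cite{gaspers} is given by $\ex(G)\le k$ and $\mu(G)=0$.

Inference in a $k$-ABN remains tractable. Choose at most $k$ arcs whose deletion leaves a branching. Deleting their tails from $M(G)$ leaves a forest, so the moral graph of the whole classifier, including $C$, has treewidth at most $k+2$.

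\section{Background}
Suppose that there are $N$ training examples, and let $\|X\|$ be the number of states of $X$. Up to a term that does not depend on the structure, the MDL score \cite{friedman} is
\begin{equation}\label{eq:score}
f(G)=\sum_{v\in V}f_v(\Pi_v),
\end{equation}
where, with $\widehat H$ denoting empirical conditional entropy,
\[
f_v(P)=\frac{\log N}{2}\,\|C\|\,(\|X_v\|-1)\prod_{u\in P}\|X_u\|\;+\;N\,\widehat H(X_v\mid X_P,C).
\]
The goal is to minimize $f(G)$. We use only the form (\ref{eq:score}), so the \emph{local scores} $f_v(P)$ may be arbitrary real numbers. After adding a constant, we assume that they are nonnegative. Our results therefore also hold for Bayesian networks without a class variable. They hold for optional class arcs too, if $f_v(P)$ is taken to be the better of the scores with and without $C$.

Only the $O(n^{k+2})$ local scores with $|P|\le k+1$ matter. For MDL, each is computed in time nearly linear in $N$. As in \cite{gaspers}, we regard them as given and count an addition, subtraction or comparison as one step. Constant factors in running times may depend on $k$.

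We use three published results.
\begin{itemize}
\item \emph{Variable elimination} \cite{dechter}. Consider a fixed graph of treewidth $t$ whose vertices are variables with $O(n)$ values each. A sum of tabulated functions, each depending on one vertex or on the two ends of one edge, can be minimized in time $O(n^{t+1})$.
\item \emph{Cubic graphs} \cite{fomin}. A graph with $m$ vertices and maximum degree three has pathwidth, and hence treewidth, at most $(1/6+o(1))m$.
\item \emph{Matroid intersection} \cite{frank81}. Given two matroids on one ground set, with polynomial time independence tests, a common independent set of maximum weight can be found in polynomial time.
\end{itemize}

\section{Some Insights}
When $k=0$, an arc is worth adding if its information gain exceeds its parameter penalty, and a maximum weight forest is optimal \cite{hamine}. (If the attributes have different numbers of states, the weight must be the gain minus the penalty, as in \cite{suzuki}, rather than the mutual information alone.)

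When $k>0$, we can enumerate the few attributes that have several parents, together with those parents. The difficulty is that the best forest on the other attributes may close a directed cycle through the enumerated arcs. Suppose, for example, that $s$ has prescribed parents and is a parent of cost zero for every other attribute. The ancestors of $s$ cannot use it, and choosing their parents is a directed Steiner tree problem. Indeed, optimum arborescences under arbitrarily many precedence constraints are NP-hard to find \cite{chou}. We show that, once the costs are suitably adjusted, a problem of Steiner type with few terminals is all that remains.

A \emph{frame} is a set $K\subseteq V$ with a prescribed parent set $\Pi_s\subseteq V\setminus\{s\}$ for each $s\in K$. The vertices of $V\setminus K$ are \emph{free}. We introduce a dummy vertex $\rho$ that stands for ``no parent''. A \emph{link} is a pair $(u,v)$ with $v$ free, $u\in V\cup\{\rho\}$ and $u\ne v$. Its \emph{cost} is $c(u,v)=f_v(\{u\})$, or $f_v(\emptyset)$ if $u=\rho$. No link has its head in $K$.

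A \emph{selection} $B$ consists of one link into each free vertex. Together with the frame it defines a directed graph on $V$, in which the links from $\rho$ are omitted. The score of this graph is $c(B)+\sum_{s\in K}f_s(\Pi_s)$. If the graph is acyclic, we call $B$ \emph{valid} and say that the graph \emph{extends} the frame.

A link $(u,v)$ \emph{enters} a set $A$ if $v\in A$ and $u\notin A$. We write $\inn_B(A)$ for the number of links of $B$ that enter $A$. A family of sets is \emph{laminar} if any two members are disjoint or nested. The first lemma is the dual construction of Bock \cite{bock} and Fulkerson \cite{fulkerson}. We include the proof to have it in the form that we need.

\begin{lemma}\label{lem:dual}
Given $K$, one can compute in time $O(n^3)$ a laminar family $\LL$ of nonempty sets of free vertices, and numbers $y_A>0$ for $A\in\LL$, such that every link $e$ has nonnegative \emph{length}
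\[
\ell(e)=c(e)-\sum_{A\in\LL:\ e\text{ enters }A}y_A ,
\]
and the links of length zero, called \emph{tight}, have two properties:
\begin{enumerate}
\item[(a)] each $A\in\LL$ is strongly connected by tight links inside $A$;
\item[(b)] each free vertex is reachable from $K\cup\{\rho\}$ by tight links.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $\LL=\emptyset$ and $\ell=c$. While (b) fails, the unreachable vertices include a strong component $A$ of the graph of tight links that no tight link enters. Let $y_A>0$ be the least length of a link entering $A$; the links from $\rho$ show that there is one. Add $A$ to $\LL$, and subtract $y_A$ from the length of every link entering $A$.

Tight links stay tight. Hence (a) persists, and strong components only merge, so $\LL$ is laminar. No set is chosen twice, because a tight link enters it after it is chosen. A laminar family has fewer than $2n$ members, and each round takes time $O(n^2)$.
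\end{proof}

Put $Y=\sum_{A\in\LL}y_A$. Let $d(u,v)$ be the least length of a path of links from $u$ to $v$, with $d(u,u)=0$ and $d(u,v)=\infty$ if there is no path. These quantities depend on $K$ but not on the prescribed parents, and we write $Y_K$ and $d_K$ when $K$ varies. Every set $B$ of links satisfies
\begin{equation}\label{eq:cost}
c(B)=\ell(B)+\sum_{A\in\LL}y_A\inn_B(A).
\end{equation}

By (\ref{eq:cost}), we should avoid entering a member of $\LL$ twice. We do this with a variant of the primal phase of the arborescence algorithms in \cite{fulkerson,frank79}. Let $H$ be any set of links, and let any subset of $V\cup\{\rho\}$ be declared \emph{active}. A link is \emph{available} if it is tight or belongs to $H$, and it leads from an active vertex to an inactive one. It is \emph{safe} if no member of $\LL$ that it enters contains an active vertex.

\begin{lemma}\label{lem:safe}
If some link is available, then some available link is safe.
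\end{lemma}
\begin{proof}
Call $A\in\LL$ \emph{mixed} if it contains both active and inactive vertices. If no member is mixed, every available link is safe. Otherwise take a minimal mixed member $A$. By (a), some tight link $(u,v)$ inside $A$ is available. If it enters $A'\in\LL$, then $v\in A\cap A'$ and $u\in A\setminus A'$, so $A'\subsetneq A$. Thus $A'$ is not mixed. It contains the inactive vertex $v$, so it contains no active vertex.
\end{proof}

To \emph{grow along $H$} is to choose an available safe link, activate its head, and repeat until no link is available. Each step takes time $O(n^2)$. The chosen links have total length at most $\ell(H)$. By (a), no member of $\LL$ is mixed at the end. By safety,
\begin{quote}
$(*)$ each member of $\LL$ is entered by at most one chosen link, and by none if it contained an active vertex at the start.
\end{quote}

We say that $H$ \emph{supports} a frame if, starting from $\rho$ alone, all of $K$ can be activated by two rules. The head of a link of $H$ may be activated when its tail is active, and $s\in K$ may be activated when all of $\Pi_s$ is active.

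\begin{lemma}\label{lem:support}
Every valid selection $B$ has $c(B)\ge Y+\ell(B)$. Conversely, from any $H$ that supports the frame, a valid selection of cost at most $Y+\ell(H)$ can be computed in time $O(n^3)$.
\end{lemma}
\begin{proof}
A valid selection enters each $A\in\LL$, namely at the first vertex of $A$ in a topological order. The first claim follows from (\ref{eq:cost}).

For the second, start with only $\rho$ active. Alternate between growing along $H$ and activating vertices of $K$ whose parents are all active, until neither is possible. The final active set is closed under both rules, so it contains $K$. By (b) it then contains $V$. The chosen links form a selection, which is valid because every vertex was activated after its parents. Each link was safe when chosen, so each member of $\LL$ is entered at most once. Now apply (\ref{eq:cost}).
\end{proof}

It remains to see that a good $H$ consists of few paths. Let $G$ be a $k$-ABN, and let $S$ be its set of vertices with at least two parents. The \emph{core} $W$ of $G$ consists of $S$ and all ancestors of vertices of $S$. A \emph{key vertex} is a vertex of $S$, a parent of a vertex of $S$, or a vertex with at least two children in $W$. All key vertices lie in $W$.

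\begin{lemma}\label{lem:core}
There are at most $5k$ key vertices. Every other vertex of $W$ has at most one parent, and has exactly one child in $W$. Every cycle of the skeleton lies in $W$.
\end{lemma}
\begin{proof}
We have $|S|\le k$, and at most $|S|+k\le 2k$ arcs end in $S$. In the subgraph induced by $W$, the sum of $(\text{outdegree}-1)$ equals the sum of $(\text{indegree}-1)$, which is at most $k$. Only vertices of $S$ can have outdegree zero there. So at most $2k$ vertices have outdegree two or more, and the first two claims follow. From any vertex of a cycle of the skeleton, follow arcs of the cycle forward as far as possible. The vertex reached has two parents on the cycle, so it belongs to $S$.
\end{proof}

\section{The Algorithms}
\subsection{Optimal $k$-ABNs}
The first algorithm enumerates the possible shapes of the core and joins the key vertices by shortest paths, a classical approach to Steiner trees (compare \cite{dreyfus}). The paths need not be disjoint, because Lemma~\ref{lem:support} accepts any supporting set.

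A \emph{pattern} is a DAG with at most $5k+1$ nodes, excess at most $k$, and a single source, called its root. A node with one parent is a \emph{relay}, and a node with several is a \emph{junction}. A \emph{placement} is a map $\phi$ from the nodes to $V\cup\{\rho\}$ such that
\begin{itemize}
\item the root is mapped to $\rho$, and distinct junctions have distinct images;
\item each junction and its parents are mapped to distinct elements of $V$.
\end{itemize}
Let $K$ be the image of the set of junctions. Write $\Pi_z$ for the parents of a junction $z$, and $\pi(w)$ for the parent of a relay $w$. The \emph{value} of the placement is
\begin{equation}\label{eq:value}
Y_K+\sum_{\text{junctions }z}f_{\phi(z)}\bigl(\phi(\Pi_z)\bigr)
+\sum_{\text{relays }w}d_K\bigl(\phi(\pi(w)),\phi(w)\bigr).
\end{equation}

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item List all patterns. In each, \emph{pin} every junction and all but two of the parents of every junction.
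\item For each pattern, and each assignment of elements of $V$ to its pinned nodes that is injective on junctions, carry out steps 3 and 4.
\item The set $K$ is now known. Compute $Y_K$ and all distances $d_K$.
\item Minimize (\ref{eq:value}) over the images of the remaining nodes by variable elimination. A junction term counts as $\infty$ if its nodes are not mapped to distinct elements of $V$.
\item Take a placement of least value overall. Form the frame that gives $\phi(z)$ the parents $\phi(\Pi_z)$ for each junction $z$. Let $H$ be the union of shortest paths realizing the distances in (\ref{eq:value}).
\item Apply Lemma~\ref{lem:support} to $H$, add the arcs from $C$, and return the network.
\end{enumerate}

Let $t(k)$ be the largest treewidth of a graph with cycle number at most $k$.

\begin{theorem}\label{thm:one}
Fix $k\ge1$. For MDL, and for every score of the form (\ref{eq:score}), Algorithm 1 returns an optimal $k$-ABN in time $O(n^{k+t(k)+1})$. The exponent is at most $\lceil 3k/2\rceil+2$, and it is at most $(4/3+o(1))k$ as $k\to\infty$.
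\end{theorem}

For arbitrary scores the exponent cannot be less than $k+2$, since any one of the $n\binom{n-1}{k+1}$ local scores with $k+1$ parents may decide the optimum. We do not know whether $k+2$ can be attained.

\subsection{Bounding the number of cycles}
Let $p$ and $q$ be nonnegative integers or $\infty$. Call a DAG $G$ \emph{admissible} if
\[
\ex(G)\le k,\qquad \mu(G)\le p,\qquad \mu(M(G))\le q .
\]
Algorithm 1 does not control the last two quantities, because paths that merge can create undirected cycles. The second algorithm uses shortest paths only for the parts of the network that lie on cycles. It finds the rest by matroid intersection, as in \cite{gaspers}.

We first break ties. Number the pairs $(v,P)$ with $|P|\le1$, and add $2^i\varepsilon$ to the $i$th local score, where $\varepsilon>0$ is infinitesimal. In other words, scores become pairs, added coordinatewise and compared lexicographically. This costs a polynomial factor in time. Section 4 applies unchanged, since it only adds, subtracts and compares. An optimum for the new scores is an optimum for the old ones, and for any $K$, \emph{distinct selections now have distinct costs}.

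Let $a\in K$ and let $b$ be free. A \emph{route} from $a$ to $b$ is a path of links of length $d(a,b)$ that enters each member of $\LL$ at most once. Lemma~\ref{lem:route} will show that there is exactly one, and how to compute it.

\medskip\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Enumerate the frames with $|K|\le5k$ whose prescribed parent sets have total excess at most $k$. For each, enumerate the ways of giving each free vertex $b\in\bigcup_{s\in K}\Pi_s$ either no origin or one \emph{origin} $a\in K$. Carry out steps 2 to 4 for each choice.
\item Let $F$ be the directed graph on $V$ formed by the prescribed arcs and by the route to each $b$ from its origin, if it has one. Discard the choice if $F$ has a directed cycle or gives a free vertex two parents.
\item Consider the arcs $(u,v)$ between attributes for which $v$ is free and has no parent in $F$. Give $(u,v)$ the weight $f_v(\emptyset)-f_v(\{u\})$, using the original scores. Find a maximum weight set $D$ of these arcs that has distinct heads and forms an undirected forest when each component of $F$ is contracted to a point. Loops and parallel edges count as cycles.
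\item Record $F\cup D$ if it is admissible.
\item Return a recorded DAG of least score, with the arcs from $C$ added.
\end{enumerate}

\begin{theorem}\label{thm:two}
Fix $k\ge1$. For all $p$ and $q$, and every score of the form (\ref{eq:score}), Algorithm 2 returns an optimal admissible network in time $n^{O(k)}$.
\end{theorem}

The case $p=0$, $q=\infty$ is the problem solved in \cite{gaspers}. The problem left open in \cite{gruttemeier} is the following one, in which no bound on the excess is imposed.

\begin{corollary}\label{cor}
For every fixed $q\ge1$, an optimal DAG among those whose moral graph becomes a forest on deleting at most $q$ edges can be found in time $n^{O(q)}$.
\end{corollary}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:one}}
\emph{The score of the output is at most the least value.} Take a placement of finite value, and form its frame and $H$ as in step 5. Go through the pattern in topological order. The image of the root is active. The image of a relay can be activated from the image of its parent along a path in $H$. The image of a junction can be activated because its prescribed parents are active. So $H$ supports the frame. Lengths are nonnegative, so $\ell(H)$ is at most the last sum in (\ref{eq:value}). Lemma~\ref{lem:support} therefore gives a DAG whose score is at most (\ref{eq:value}). Its excess is that of the pattern, so it is a $k$-ABN.

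\emph{The least value is at most the optimal score.} Let $G$ be an optimal $k$-ABN. Take as the frame its set $S$ of vertices with several parents, with their parents in $G$. Let $B$ be the selection that describes the rest of $G$.

Define a pattern whose nodes are $\rho$ and the key vertices of $G$. The vertices of $S$ keep their parents. From any other key vertex $w$, follow the links of $B$ backward until a key vertex or $\rho$ is first met, and let that be $\pi(w)$. The result is acyclic, has $\rho$ as its only source, and has the same excess as $G$. By Lemma~\ref{lem:core} it has at most $5k+1$ nodes. The identity map is a placement with $K=S$.

An interior vertex of the path from $\pi(w)$ to $w$ lies in the core and is not a key vertex, so it has only one child in the core. Hence the head of any link on this path determines $w$, and the paths for different $w$ share no link. The last sum in (\ref{eq:value}) is thus at most $\ell(B)$. By Lemma~\ref{lem:support}, the value is at most
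\[
\sum_{s\in S}f_s(\Pi_s)+Y_S+\ell(B)\;\le\;\sum_{s\in S}f_s(\Pi_s)+c(B)\;=\;f(G).
\]
Together, the two inequalities show that the output is optimal.

\emph{Running time.} The number of patterns depends only on $k$. A junction $z$ accounts for $|\Pi_z|-1$ pinned nodes, so at most $k$ nodes are pinned and there are at most $n^k$ assignments. Step 3 takes time $O(n^3)$, by Lemma~\ref{lem:dual} and the Floyd--Warshall algorithm.

For step 4, form the undirected graph that joins each relay to its parent and, for each junction, joins the two parents that were exempted from pinning. Once the pinned nodes are fixed, each term of (\ref{eq:value}) depends only on the ends of one edge. The relay edges form a forest, since they come from a DAG with indegrees at most one. There are at most $k$ other edges. The graph thus has cycle number at most $k$, and step 4 takes time $O(n^{t(k)+1})$. A triangle shows that $t(k)\ge2$, so the total time is $O(n^{k+t(k)+1})$. The stated exponents follow from the next lemma, which uses standard degree reductions.

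\begin{lemma}
We have $t(k)\le\lceil k/2\rceil+1$ and $t(k)\le(1/3+o(1))k$.
\end{lemma}
\begin{proof}
To \emph{reduce} a vertex of degree at most two, delete it and, if it had two neighbors, make them adjacent. This does not increase $\mu$. If the new graph has treewidth $\tau$, the old one has treewidth at most $\max(2,\tau)$.

We prove the first bound by induction on the number of vertices. It holds for forests, so assume $\mu\ge1$, in which case the bound is at least two. If some vertex has degree at most two, reduce it. Otherwise delete a leaf of a spanning tree of some component. The number of components is unchanged, so $\mu$ drops by at least two, while the treewidth drops by at most one. In both cases induction gives the bound.

For the second bound, reduce vertices until none of degree at most two remains. Then repeatedly split a vertex of degree at least four into two adjacent vertices of degree at least three. Splitting preserves $\mu$. It cannot decrease the treewidth, since the old graph is a minor of the new one. We end with a cubic graph, possibly empty. If it has $m$ vertices, then $m/2\le\mu\le k$, and the bound of \cite{fomin} applies.
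\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}
Ties are broken throughout as in Section 5.2.

\begin{lemma}\label{lem:route}
For $a\in K$ and free $b$ there is exactly one route from $a$ to $b$, and it can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $H$ be a shortest path from $a$ to $b$; one exists because $(a,b)$ is a link. Grow along $H$ with only $a$ active at the start. Then $b$ becomes active, and the chosen links contain a path from $a$ to $b$ of length at most $\ell(H)$. By $(*)$ this path is a route.

Given any route $Q$, activate $K$, $\rho$ and the vertices of $Q$, and grow along $\emptyset$. By (b), $Q$ and the chosen links form a selection, not necessarily valid. A member of $\LL$ that meets $Q$ is entered once by $Q$ and by no chosen link. Any other member is entered by exactly one chosen link. By (\ref{eq:cost}), the selection costs $Y+d(a,b)$. It also determines $Q$, which is recovered by following links backward from $b$. Two different routes would therefore give different selections of equal cost, which is impossible.
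\end{proof}

Let $G$ be an optimal admissible DAG, and let $W$ be its core. From now on the frame is the set $K$ of \emph{all key vertices} of $G$, with their parents in $G$. Let $B$ be the selection that describes the rest of $G$. We claim that
\begin{quote}
$(**)$ every DAG $G'$ that extends this frame and has $\mu(G')\le\mu(G)$ is admissible.
\end{quote}
Indeed, $G'$ has the same excess as $G$. Any two vertices with a common child lie in $K$, and the frame determines whether they are adjacent. So the same edges are added in forming $M(G)$ and $M(G')$. Each added edge joins two vertices that are already connected, and hence $\mu(M(G'))-\mu(G')=\mu(M(G))-\mu(G)$.

A \emph{segment} is a directed path $a\to v_1\to\dots\to v_r\to s$ of $G$ in which $r\ge1$, the ends $a$ and $s$ lie in $K$, and all the $v_i$ are free. The next lemma is the main step.

\begin{lemma}\label{lem:exchange}
If a segment lies on a cycle of the skeleton, then $Q=(a,v_1,\dots,v_r)$ is the route from $a$ to $b=v_r$.
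\end{lemma}
\begin{proof}
We construct a competing admissible DAG and compare costs. Put $U=W\setminus\{v_1,\dots,v_r\}$, so that $K\subseteq U$. Let $\Lambda$ consist of $s$ and its descendants in $W$, and put $E=U\setminus\Lambda$. Acyclicity gives $\Lambda\subseteq U$ and $a\in E$. By Lemma~\ref{lem:core}, each $v_i$ has only one child in $W$, so $(b,s)$ is the only arc of $G$ that enters $U$. In particular, all parents of vertices of $E$ lie in $E$.

\emph{Step 1: a tree containing $b$.} Let $H$ be a shortest path from $a$ to $b$. Grow along $H$ with exactly $E$ active at the start. The chosen links form a forest rooted in $E$ that reaches $b$. Let $(u,x)$, with $u\in E$, be the first link of its path to $b$. Let $R$ consist of $x$ and its descendants in this forest, and let $T$ be the set of chosen links with heads in $R$. Then $R$ is a set of free vertices disjoint from $E$, it contains $b$, and $\ell(T)\le d(a,b)$.

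Suppose that a link of $T$ enters $A\in\LL$. By $(*)$, $A$ is disjoint from $E$ and no other chosen link enters it. All of $A$ is active at the end, so all of $A$ descends in the forest from the head of that link. Hence
\begin{equation}\label{eq:inside}
\inn_T(A)\ge1\quad\Longrightarrow\quad A\subseteq R\ \text{ and }\ \inn_T(A)=1 .
\end{equation}

\emph{Step 2: a new DAG.} Give the vertices of $R$ their parents in $T$, and let the vertices of $U\setminus R$ keep their parents in $G$. Since $b\in R$, all these parents lie in $U\cup R$. Call the resulting graph on $U\cup R$ by the name $J'$. It is acyclic: list $E$ in a topological order of $G$, then $R$ in order of activation, then $\Lambda\setminus R$ in a topological order of $G$.

Now start afresh with $U\cup R\cup\{\rho\}$ active, and grow along $\emptyset$. By (b), every remaining vertex receives a link. We obtain a valid selection $B'$ and a DAG $G'$ that extends the frame. Each vertex added to $J'$ brings at most one edge, so $\mu(G')=\mu(J')$.

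\emph{Step 3: $G'$ is admissible.} Let $J$ be the subgraph of $G$ induced by $U$, together with the vertex $b$ and the arc $(b,s)$. It omits the arc of the segment that enters $b$, and this arc lies on a cycle. So $\mu(J)\le\mu(G)-1$.

We compare $J'$ with $J$. In either graph, the number of edges minus the number of vertices is the sum of $(\text{indegree}-1)$. The vertices of $U\setminus R$ have the same indegree in both graphs. A vertex of $U\cap R$ is a free vertex of $\Lambda$, so in $J$ it has exactly one parent, and that parent lies in $\Lambda$. Every vertex of $R$ has indegree one in $J'$, while $b$ has indegree zero in $J$. Thus the sum for $J'$ exceeds the sum for $J$ by exactly one.

Next, $J'$ has no more components than $J$. The set $R$ is connected in $J'$ and contains $b$, so every component of $J'$ contains a vertex of $J$. It therefore suffices to show that the ends of each arc of $J$ are connected in $J'$. An arc of $J$ that is missing from $J'$ has its head in $U\cap R$, so its tail $w$ is in $\Lambda$. There is a directed path in $J$ from $b$ through $s$ to $w$. The part of this path that follows its last vertex in $R$ survives in $J'$. So $w$ is connected to $R$ in $J'$, and hence to the head of the arc.

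It follows that $\mu(G')=\mu(J')\le\mu(J)+1\le\mu(G)$. By $(**)$, $G'$ is admissible, and so $c(B)\le c(B')$.

\emph{Step 4: the costs.} Let $B_U$ be the set of links of $B$ with heads in $U$, and let $A\in\LL$. If $T$ enters $A$, then $\inn_{B'}(A)=1$ by (\ref{eq:inside}). If $T$ does not enter $A$ but $A$ meets $U\cup R$, then $(*)$ for the growth in Step 2 gives $\inn_{B'}(A)\le\inn_{B_U}(A)$. In the remaining case $(*)$ gives $\inn_{B'}(A)\le1$. The links chosen in that growth are tight, so (\ref{eq:cost}) yields
\[
c(B')\le \ell(B_U)+d(a,b)+\sum_{A\in\LL}y_A\max\bigl(1,\inn_{B_U}(A)\bigr).
\]
On the other hand, $B$ contains the disjoint sets of links $B_U$ and $Q$. Being valid, it enters every member of $\LL$. Hence
\[
c(B)\ge \ell(B_U)+\ell(Q)+\sum_{A\in\LL}y_A\max\bigl(1,\inn_{B_U}(A)+\inn_Q(A)\bigr).
\]
Each term of the second bound is at least the corresponding term of the first. Since $c(B)\le c(B')$, corresponding terms are equal. So $\ell(Q)=d(a,b)$. As $y_A>0$, we also get $\inn_Q(A)\le1$ for every $A\in\LL$. Thus $Q$ is a route.
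\end{proof}

We can now prove the theorem. Every recorded graph is admissible, so it suffices to find one choice in step 1 of Algorithm 2 that leads to an optimum. By Lemma~\ref{lem:core}, the frame of key vertices of $G$ is enumerated. For each segment that lies on a cycle, give its last free vertex $b$ the origin $a$. Assign no other origins. By Lemmas~\ref{lem:route} and \ref{lem:exchange}, $F$ then consists of the prescribed arcs and these segments. It is a subgraph of $G$, so the choice is not discarded.

By Lemma~\ref{lem:core}, every cycle of the skeleton of $G$ lies in $W$, and each of its free vertices has one incoming and one outgoing arc on it. The cycle is therefore made up of segments and of arcs between vertices of $K$, and it is contained in $F$. Consequently the arcs of $G$ outside $F$ are bridges, and they remain bridges when the components of $F$ are contracted. Their heads are distinct, free, and without parents in $F$. These arcs are thus a feasible choice for $D$ in step 3.

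The original score of $F\cup D$ is that of $F$ minus the weight of $D$. So the set $D$ found in step 3 gives a score no larger than that of $G$. No arc of $D$ lies on an undirected cycle of $F\cup D$. Hence $F\cup D$ is a DAG that extends the frame, and $\mu(F\cup D)=\mu(F)\le\mu(G)$. By $(**)$ it is admissible, so it is recorded.

Finally, a frame in step 1 has at most $5k$ vertices and $6k$ prescribed arcs, so there are $n^{O(k)}$ choices. Each is processed in polynomial time, because the two conditions in step 3 define a partition matroid and a graphic matroid. \qed

\subsection{Proof of Corollary \ref{cor}}
We show by induction on the number of vertices that every DAG satisfies $\ex(G)\le\mu(M(G))$. Let $v$ be a vertex without children. Its neighbors in $M(G)$ are exactly its parents, and they are pairwise adjacent. Deleting $v$ from $M(G)$ therefore lowers the cycle number by $\max(|\Pi_v|-1,0)$, and what remains contains $M(G-v)$. Deleting $v$ from $G$ lowers the excess by the same amount, which completes the induction.

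The DAGs with $\mu(M(G))\le q$ are thus exactly the admissible DAGs for $k=q$ and $p=\infty$, and Theorem~\ref{thm:two} finds an optimal one. \qed

\end{document}
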